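# Exact Adaptive State Reconstruction for a Class of Nonlinear Systems under Perturbations of Low Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive observer is designed for nonlinear systems in output injection form with unknown parameters and a bounded Lipschitz perturbation that meets a matching condition. For such systems, Glushchenko and Lastochkin obtained arbitrarily small steady-state errors under excitation and independence conditions on the regressor. We show that, if these conditions hold uniformly in the averaging window, the errors can be driven to zero. The main result then removes the conditions for square invertible plants with bounded solutions, analytic nonlinearities and a constant input matrix. One deterministic test signal of arbitrarily small amplitude and rate makes the state, parameter and perturbation errors vanish, provided that the linearized plant passes a rank test and the entropy numbers of the perturbation are $o(j^{-\kappa})$ for an explicit integer $\kappa$. This covers every unknown finite-dimensional Lipschitz exosystem with bounded state, including chaotic ones. If the perturbation and the output have equal dimensions, the rank test is necessary. If the plant also has a fixed uniform relative degree, then $o$ cannot be replaced by $O$ for any deterministic scheme with a bounded, rate-limited input.

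## I. Introduction

Feedback design and fault diagnosis often need the whole state of a plant whose parameters are unknown and whose output alone is measured. Adaptive observers estimate the state and the parameters together. Without perturbations, they converge exponentially under persistent excitation, for linear systems [2] and for nonlinear systems in output injection form [3].

A persistent perturbation biases the parameter estimates. The bias can be removed by an internal model if the perturbation comes from a linear exosystem [4], [5]. Without a model, sliding modes improve robustness but leave a residual error [6]. Glushchenko and Lastochkin [1] combined the high-gain observer of [7] with an estimator based on dynamic regressor extension and mixing (DREM) and perturbation annihilation [8]. Their main theorem [1, Theorem 2] makes the residual error arbitrarily small. Their recent paper [9] gives three estimation laws with the same type of accuracy, again assuming excitation and that known regressor elements are independent of the perturbation. Exact convergence is known under an averaging condition on the mixed regression [10], and for linear plants with an instrument that is independent of the perturbation [11]. Random inputs give probabilistic guarantees under arbitrary noise for linear regressions [12] and linear systems [13].

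For the nonlinear plants of [1], the results of [1], [8], [9] leave two drawbacks.

**D1.** A fixed observer is only guaranteed to reach a neighborhood of the true values.

**D2.** The excitation and independence conditions concern a regressor that depends on the unknown perturbation through the nonlinear plant. No input is proved to enforce them.

This study removes **D1** for the whole class of [1]. It removes **D2** for square invertible analytic plants with a constant input matrix, including the example of [1]. The proposed law cuts the regression residual into unit windows and selects the parameter for which these windows form the tightest clusters. At the true parameter the residual is only as complex as the perturbation, while at a wrong one it inherits the complexity of the test signal. The law converges under *i*) a rank condition on the model and *ii*) an entropy condition on the perturbation alone. Theorem 3 gives the cases in which neither condition can be weakened.

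Several ingredients are borrowed. The regression is that of [1], [2], the growing averaging window follows [11], and the state projection is standard for unknown input observers [14]. Leung and Huang [15] estimated signal parameters in chaotic noise by minimizing the phase space volume of a residual, which is the closest idea to our law. Inputs containing all binary patterns are used in worst-case linear identification [16]. The contributions here are the convergence proof for nonlinear plants and the exact entropy threshold.

Section II states the problem, Section III contains the design and its analysis, and Section IV treats the Duffing oscillator.

**Notation.** $\partial$ is the time derivative, in the sense of distributions if necessary, and $\nabla$ is the Jacobian with respect to $y$. Bounds on derivatives hold almost everywhere. $N[g]$ is the zero-state response of a filter $N(s)$ to $g$, and $O(s^i)$ refers to $s\to\infty$. The $k$-th *window* of a signal $g$ is the function $\tau\mapsto g(k+\tau)$ on $[0,1]$. Windows are compared in the supremum norm. Constants in $O(\cdot)$ may depend on the plant, its initial state, the input bound and the perturbation.

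## II. Problem Statement

Consider the system of [1]:
$$
\dot x=Ax+\phi(y,u)+G(y,u)\theta+D\delta(t),\qquad y=Cx,\qquad x(0)=x_0. \tag{1}
$$
Here $x\in\mathbb R^n$, the signals $y\in\mathbb R^p$ and $u\in\mathbb R^m$ are measured, and $\theta\in\mathbb R^q$ and $\delta\in\mathbb R^{n_\delta}$ are unknown. The matrices $A,C,D$ and the locally Lipschitz maps $\phi,G$ are known. An input is *admissible* if $\|u\|\le u_{\max}$ and $\|\dot u\|\le u_{\max}$. The given number $u_{\max}>0$ may be arbitrarily small.

**Assumption 1.** *The perturbation is bounded and Lipschitz, with unknown constants.*

**Assumption 2.** *$D$ has full column rank, and there are $L$, $M$, $P>0$, $Q>0$ such that $A_L=A+LC$ satisfies*
$$
A_L^\top P+PA_L=-Q,\qquad D^\top P=MC. \tag{2}
$$

**Assumption 3.** *At the true $\theta$, the solution of (1) is bounded on $[0,\infty)$ for every $x_0$, every admissible input and every perturbation that meets Assumption 1.*

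The goal is to ensure, for $\tilde x=\hat x-x$, $\tilde\delta=\hat\delta-\delta$ and $\tilde\theta=\hat\theta-\theta$, that
$$
\lim_{t\to\infty}\big(\|\tilde x(t)\|+\|\tilde\delta(t)\|+\|\tilde\theta(t)\|\big)=0. \tag{3}
$$

Assumptions 1 and 2 are those used in [1]. Assumption 3 replaces the boundedness of $G$ and $\dot G$ required there, and it is not needed in Theorem 2(a). The complexity of the perturbation is measured as follows.

**Definition 1.** *For a set $\mathcal A$ of functions on $[0,1]$, let $\mathcal E_j(\mathcal A)$ be the infimum of all $\varepsilon$ such that $\mathcal A$ can be split into at most $2^j$ groups of diameter at most $\varepsilon$. The entropy numbers of the perturbation are*
$$
E_j(\delta)=\mathcal E_j\Big(\Big\{\tau\mapsto\int_k^{k+\tau}\delta(t)\,dt:\ k=0,1,\dots\Big\}\Big).
$$

Three estimates show which perturbations have small entropy numbers.

**P1)** Let $\delta=\Delta(\omega)$ and $\dot\omega=\Sigma(\omega)$, where $\omega(t)\in\mathbb R^{n_\omega}$ is bounded and $\Delta,\Sigma$ are locally Lipschitz. By Gronwall's inequality, the $k$-th window of $\delta$ is a Lipschitz function of $\omega(k)$. Hence $E_j(\delta)=O(2^{-j/n_\omega})$.

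**P2)** A set of functions with uniformly bounded derivatives of orders $0,\dots,i$ has $\mathcal E_j=O(j^{-i})$ [17]. Hence a bounded $\delta$ with $i$ bounded derivatives has $E_j(\delta)=O(j^{-i-1})$.

**P3)** Intersecting two partitions gives $E_{2j}(\delta_1+\delta_2)\le E_j(\delta_1)+E_j(\delta_2)$.

## III. Main result

Put $M_0=(D^\top PD)^{-1}M$ and $\Pi=I-DM_0C$. By (2), $M_0CD=I$, so $\Pi$ is a projector and $\Pi D=0$. The observer uses the following filters, whose states $\xi,\Omega,\Xi,X$ start from zero:
$$
\begin{aligned}
&\dot\xi=A_L\xi-Ly+\phi(y,u),\qquad \dot\Omega=A_L\Omega+G(y,u),\\
&Z=[\,y-C\xi,\ \ -C\Omega\,],\\
&\dot\Xi=\Pi A_L\Lambda,\qquad \Lambda=\Xi+DM_0Z,\\
&\dot X=Z+(1+t)\Upsilon,\qquad \Upsilon=(1+t)Z-X.
\end{aligned} \tag{4}
$$
The estimates are
$$
\hat x=\xi+\Omega\hat\theta+\Lambda\begin{bmatrix}1\\ \hat\theta\end{bmatrix},\qquad
\hat\delta=M_0(\Upsilon-CA_L\Lambda)\begin{bmatrix}1\\ \hat\theta\end{bmatrix}. \tag{5}
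$$
Subsection A constructs $\hat\theta$, Subsection B proves (3), and Subsection C shows that the conditions are sharp.

### A. Exact estimation of unknown parameters

The signal $e=x-\xi-\Omega\theta$ obeys $\dot e=A_Le+D\delta$. For a candidate $\vartheta\in\mathbb R^q$, the measurable residual is therefore
$$
w_\vartheta:=y-C\xi-C\Omega\vartheta=w-C\Omega(\vartheta-\theta),\qquad w=Ce. \tag{6}
$$

*Test signal.* Let $\mathcal U$ be the set of *pieces*, that is, Lipschitz functions $u:[0,1]\to\mathbb R^m$ with $u(0)=u(1)=0$ and $\|\dot u\|\le u_{\max}$. This set is compact in the supremum norm. Let $\mathcal B_j$ consist of the functions $\tau(1-\tau)\pi(\tau)$, where $\pi$ is a vector polynomial of degree at most $j^{1/3}$ with coefficients in $[-j,j]\cap2^{-\lfloor\sqrt j\rfloor}\mathbb Z$.

For $\bar u,\beta\in\mathcal B_j$, $\ell\in\{1,\dots,j\}$ and a binary sequence $(c_k)$ of period $6j$, put $h=1/(6j\ell)$ and
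$$
u(\tau)=\bar u(\tau)+h\,c_k\,\beta(\tau/h-k),\qquad \tau\in[kh,(k+1)h],\quad 0\le k<1/h. \tag{7}
$$
At stage $j=1,2,\dots$, all functions (7) that belong to $\mathcal U$ are applied one after another. The resulting input is admissible and depends only on $m$ and $u_{\max}$. Since $\mathcal B_j$ has $2^{o(j)}$ elements, stage $j$ ends at a time $T_j\le2^{6j+o(j)}$.

*Estimation law.* Set $\hat\theta(t)=0$ for $t<T_1$, and $\hat\theta(t)=\hat\theta_j$ for $T_j\le t<T_{j+1}$, where
$$
\hat\theta_j\in\arg\min_{\vartheta\in\mathbb R^q}J_j(\vartheta),\qquad
J_j(\vartheta)=\mathcal E_{2j}\big(\{w_\vartheta(k+\cdot):\ 0\le k<T_j\}\big). \tag{8}
$$
The minimum exists. Indeed, the indices $k$ have finitely many partitions, and for each of them the largest group diameter is the norm of an affine function of $\vartheta$.

The convergence conditions are as follows.

**S1)** $m=p$ and $\phi(y,u)+G(y,u)\vartheta=f(y,\vartheta)+B(\vartheta)u$ for all $\vartheta$, with $f$ real analytic in $y$. The transfer matrix of the linearization,
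$$
W(s,y,\vartheta)=C\big(sI-A-\nabla f(y,\vartheta)C\big)^{-1}B(\vartheta),
$$
is invertible as a rational matrix at $\vartheta=\theta$.

**S2)** For every $v\ne0$, the following matrix is not identically zero in $(s,y)$:
$$
S_v(s,y)=\frac{d}{d\lambda}W(s,y,\theta+\lambda v)\Big|_{\lambda=0}W^{-1}(s,y,\theta).
$$

Let $r$ be the least integer with $W^{-1}(s,y,\theta)=O(s^r)$. By (10) below, it does not depend on $y$. The subspaces
$$
V_i=\{v:\ S_v(s,y)=O(s^{-i})\text{ for every }y\}
$$
decrease with $i$, and by **S2** their intersection is zero. Let $\rho\ge0$ be the least integer with $V_{\rho+1}=\{0\}$, and put $\kappa=r+\rho+1$.

**S3)** $E_j(\delta)=o(j^{-\kappa})$.

Neither (7) nor (8) uses $\kappa$ or any information about $\delta$.

**Theorem 1.** *Let Assumptions 1–3 and **S1**–**S3** hold, and put $\varepsilon_j=E_j(\delta)+2^{-j/n}$. Then, for every $x_0$, the test signal (7) and the law (8) ensure*
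$$
\|\hat\theta_j-\theta\|=O(j^\kappa\varepsilon_j)\to0. \tag{9}
$$

The proof uses an identity that eliminates the input, and two lemmas.

*Elimination of the input.* Write
$$
N(s)=C(sI-A_L)^{-1},\quad B=B(\theta),\quad F(y)=f(y,\theta)-Ly,\quad G(y,u)v=g_v(y)+B_vu.
$$
At $\vartheta=\theta$ we have
$$
W=(I-N\nabla F)^{-1}NB. \tag{10}
$$
The same factorization holds for every $\vartheta$. Differentiating it in the direction $v$ gives
$$
(I-N\nabla F)S_v=N\nabla g_v+NB_v(NB)^{-1}(I-N\nabla F). \tag{11}
$$
Introduce the polynomials and polynomial matrices
$$
a=\det(sI-A_L),\quad \bar N=aN,\quad b=\det(\bar NB),\quad d=ab,\quad H_v=\bar NB_v\,\mathrm{adj}(\bar NB).
$$
By **S1**, $b\ne0$. Put $\mu=\deg b$ and $\nu=\deg d$. Define analytic maps $\psi_{i,v}$, linear in $v$, by
$$
\sum_{i=0}^{i_0}s^i\psi_{i,v}(y)=b\bar Ng_v(y)+H_v\big(ay-\bar NF(y)\big).
$$
For any initial conditions, $y$ and $R_v=C\Omega v$ satisfy
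$$
a(\partial)y=\bar N(\partial)\big(F(y)+Bu+D\delta\big),\qquad a(\partial)R_v=\bar N(\partial)\big(g_v(y)+B_vu\big).
$$
Apply $H_v(\partial)$ to the first equation and $b(\partial)$ to the second. Since $H_v\bar NB=b\bar NB_v$, subtraction removes $u$:
$$
d(\partial)R_v=\sum_i\partial^i\psi_{i,v}(y)-H_v(\partial)\bar N(\partial)D\delta. \tag{12}
$$
The right side of (11) equals $d^{-1}\sum_is^i\nabla\psi_{i,v}$, and $I-N\nabla F\to I$ as $s\to\infty$. Hence
$$
v\in V_k\iff\psi_{i,v}\text{ is constant for all }i>\nu-k. \tag{13}
$$
Let $\mathcal F$ be the finite-dimensional space spanned by the maps $\psi^0_{i,v}=\psi_{i,v}-\psi_{i,v}(0)$, equipped with any norm.

*Initial data of the windows.* Let $\mathcal K$ be the closure of the set of pairs $\sigma=(x(k),\delta(k+\cdot))$, $k\ge0$. It is compact by Assumptions 1 and 3 and the Arzelà–Ascoli theorem. Denote by $y^{\sigma,u}$ the output of (1) on $[0,1]$ for the initial state and perturbation $\sigma\in\mathcal K$ and the input $u\in\mathcal U$.

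These solutions exist by Assumption 3. They depend continuously on $(\sigma,u)$, so they are uniformly bounded. By Gronwall's inequality, $y^{\sigma,u}$ is Lipschitz in $\sigma$, uniformly in $u$, for the distance
$$
\mathrm{dist}(\sigma,\sigma')=\|x-x'\|+\max_{\tau\in[0,1]}\Big\|\int_0^\tau(\delta-\delta')\,dt\Big\|.
$$
In this distance, $\mathcal K$ can be split into $4^j$ sets of diameter $O(\varepsilon_j)$.

Call $\bar u$ a *base piece* if it belongs to $\mathcal B_j$ for all large $j$ and $\max\|\dot{\bar u}\|<u_{\max}$. Base pieces are dense in $\mathcal U$. To see this, shrink a piece slightly, take its Bernstein polynomial $\tau(1-\tau)\pi(\tau)$, and round the coefficients of $\pi$ to dyadic numbers.

Below, $\ell_j\le j$ are integers that tend to infinity, and $h=h_j=1/(6j\ell_j)$. Since $h\ge1/(6j^2)$, any term of order $2^{-\sqrt j}$ or smaller is $o(h^i)$ for every $i$.

**Lemma 1.** *For a base piece $\bar u$ there are a polynomial $\chi:[0,1]\to\mathbb R^p$ and, for all large $j$, a family $\mathcal U_j$ of $2^{6j}$ pieces applied at stage $j$, with the following properties.*

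*i) The scalar components of $\chi,\chi',\dots,\chi^{(i_0)}$ are linearly independent, and $\max_{u\in\mathcal U_j}\|u-\bar u\|\to0$.*

*ii) Along any subsequence, let $u_j\ne u_j'$ belong to $\mathcal U_j$, let $\sigma_j\to\sigma$ in $\mathcal K$, and let $\gamma_j\to\gamma$ in $C^1$ on compact subsets of $\mathbb R^p$. Then for every $t^*\in(0,1)$ there are $t_j\to t^*$ and signs such that, uniformly in $\tau\in[0,1]$,*
$$
\pm h^{-r-1}\big[\gamma_j(y^{\sigma_j,u_j})-\gamma_j(y^{\sigma_j,u_j'})\big](t_j+h\tau)\to\nabla\gamma\big(y^{\sigma,\bar u}(t^*)\big)\chi(\tau). \tag{14}
$$

*Proof.* By (10), the polynomial matrix $U=b(NB)^{-1}=a\,\mathrm{adj}(\bar NB)$ has degree at most $\mu+r$. Fix an integer $n_0>\mu+r+i_0+2$ and $\epsilon>0$. Let $\zeta$ vanish outside $[0,1]$ and have the components
$$
\zeta_i(\tau)=\epsilon\frac{d}{d\tau}\big[\tau(1-\tau)\big]^{in_0},\qquad \tau\in[0,1],\quad i=1,\dots,p.
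$$
Put $\chi=b_\mu\zeta^{(\mu)}$, where $b_\mu$ is the leading coefficient of $b$. Then $\int_0^1\chi=0$. The components listed in *i*) are nonzero polynomials of distinct degrees, so they are independent.

Define $\beta_h$ by
$$
h\beta_h(t/h)=h^{\mu+r+1}U(\partial)\big[\zeta(t/h)\big].
$$
On $[0,1]$, $\beta_h$ is a polynomial of bounded degree that vanishes at both ends, and its coefficients are $O(\epsilon)$ uniformly in $h\le1$. Since $NBU=bI$, the response of $NB$ to this pulse is supported in $[0,h]$ and equals
$$
h^{\mu+r+1}b(\partial)\big[\zeta(t/h)\big]=h^{r+1}\big(\chi(t/h)+O(h)\big).
$$
Round $\beta_h$ to $\beta\in\mathcal B_j$, with an error $O(2^{-\sqrt j})$ in $C^1$. Let $\mathcal U_j$ consist of the functions (7) with these $\bar u,\beta,\ell_j$ and all $2^{6j}$ patterns. For small $\epsilon$ and large $j$ they belong to $\mathcal U$, and they lie within $O(h)$ of $\bar u$. This proves *i*).

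Both outputs in (14) tend uniformly to $\bar y=y^{\sigma,\bar u}$. Their scaled difference $\eta_j=h^{-r-1}(y^{\sigma_j,u_j}-y^{\sigma_j,u_j'})$ satisfies
$$
\eta_j=N[F_j\eta_j]+\chi_j+o(1).
$$
Here the averaged Jacobians $F_j$ tend uniformly to $\nabla F(\bar y)$, and $\chi_j(t)=(c_k-c_k')\chi(t/h-k)$ on $[kh,(k+1)h]$.

The functions $\chi_j$ are bounded and tend weakly to zero, because $\int_0^1\chi=0$. Hence $N[F_j\chi_j]\to0$ pointwise, and uniformly by equicontinuity. Gronwall's inequality now gives $\eta_j-\chi_j\to0$ uniformly.

The two patterns differ at least once per period, and a period lasts $1/\ell_j\to0$. So we can choose $t_j=kh\to t^*$ with $c_k-c_k'=\pm1$. The mean value formula for $\gamma_j$ gives (14). ∎

The limit (14) carries no information if the output stays where $\nabla\gamma$ vanishes. The next lemma shows that a perturbation of low entropy cannot keep it there for every input.

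**Lemma 2.** *There is a base piece $\bar u$ such that $\nabla\psi(y^{\sigma,\bar u}(\cdot))\not\equiv0$ for all $\sigma\in\mathcal K$ and all nonzero $\psi\in\mathcal F$.*

*Proof.* For $\psi\in\mathcal F$ with $\|\psi\|=1$, let $\mathrm{ord}(\sigma,\psi,u)$ be the least $i\ge1$ such that $\nabla^i\psi(y^{\sigma,u}(\cdot))\not\equiv0$. It is finite, since $\psi$ is analytic and not constant. The sets $\{\mathrm{ord}\le i\}$ are open. By compactness, $\mathrm{ord}(u):=\max_{\sigma,\psi}\mathrm{ord}(\sigma,\psi,u)$ is finite, and its sublevel sets are open in $\mathcal U$.

Let $i^*$ be the minimum of $\mathrm{ord}(u)$ over $\mathcal U$. It is attained on an open set, which contains a base piece $\bar u$. We must show that $i^*=1$.

Suppose that $i^*\ge2$. By **S3** and $\kappa\ge r+1$, we can let $\ell_j$ grow so slowly that $\varepsilon_j=o(h^{r+1})$. For large $j$, each $u\in\mathcal U_j$ has a pair $(\sigma,\psi)$ with $\mathrm{ord}(\sigma,\psi,u)=i^*$.

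Split $\mathcal K$ into $4^j$ sets of diameter $O(\varepsilon_j)$, and the unit sphere of $\mathcal F$ into $2^j$ sets of exponentially small diameter. Since $2^{6j}>2^{3j}$, there are $u_j\ne u_j'$ in $\mathcal U_j$ whose pairs $(\sigma_j,\psi_j)$ and $(\sigma_j',\psi_j')$ differ by $o(h^{r+1})$. For $\gamma_j=\nabla^{i^*-1}\psi_j$ it follows that
$$
\gamma_j(y^{\sigma_j,u_j})\equiv0,\qquad
\gamma_j(y^{\sigma_j,u_j'})=\nabla^{i^*-1}\psi_j'(y^{\sigma_j',u_j'})+o(h^{r+1})=o(h^{r+1}).
$$
Pass to a subsequence with $(\sigma_j,\psi_j)\to(\sigma,\psi)$. By (14) and the independence of the components of $\chi$, $\nabla^{i^*}\psi$ vanishes along $y^{\sigma,\bar u}$. The derivatives of orders $1,\dots,i^*-1$ vanish there by continuity. Thus $\mathrm{ord}(\bar u)>i^*$, a contradiction. ∎

*Proof of Theorem 1.* Split the window indices into $4^j$ groups within which both $e(k)$ and the functions $\int_k^{k+\tau}\delta$ differ by $O(\varepsilon_j)$. We have
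$$
w(k+\tau)=Ce^{A_L\tau}e(k)+\int_0^\tau Ce^{A_L(\tau-t)}D\delta(k+t)\,dt.
$$
Integration by parts shows that the windows of $w$ in one group also differ by $O(\varepsilon_j)$. Therefore
$$
J_j(\hat\theta_j)\le J_j(\theta)=O(\varepsilon_j). \tag{15}
$$

Put $\tilde\theta_j=\hat\theta_j-\theta$, and suppose that $\|\tilde\theta_j\|/(j^\kappa\varepsilon_j)\to\infty$ along a subsequence. By **S3**, we can let $\ell_j$ grow so slowly that, along this subsequence,
$$
\varepsilon_j=o(h^\kappa),\qquad \varepsilon_j/\|\tilde\theta_j\|=o(h^\kappa). \tag{16}
$$
Take $\bar u$ from Lemma 2 and the families $\mathcal U_j$ from Lemma 1. Classify the window indices by three partitions:

- the $4^j$ groups defined above;
- the $4^j$ groups that realize $J_j(\hat\theta_j)$;
- $2^j$ groups within which the values $(x(k),\Omega(k))$ are exponentially close.

There are at most $2^{5j}$ classes. Hence two different pieces $u_j,u_j'\in\mathcal U_j$ are applied in windows $k,k'$ of the same class. For $v_j=\tilde\theta_j/\|\tilde\theta_j\|$, relations (6), (15) and (16) give
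$$
\|R_{v_j}(k+\cdot)-R_{v_j}(k'+\cdot)\|=O(\varepsilon_j/\|\tilde\theta_j\|)=o(h^\kappa).
$$

Now recompute the second window with the same input $u_j'$, but with the data $\sigma_j=(x(k),\delta(k+\cdot))$ and the filter state $\Omega(k)$ of the first. By Lipschitz dependence and (16), this changes it by $o(h^\kappa)$. So the difference $\Delta_j$ between the first window and the recomputed one is $o(h^\kappa)$. These two windows have the same perturbation, which therefore cancels in (12):
$$
d(\partial)\Delta_j=\sum_i\partial^i\big[\psi^0_{i,v_j}(y^{\sigma_j,u_j})-\psi^0_{i,v_j}(y^{\sigma_j,u_j'})\big]. \tag{17}
$$

Put $m_j=\max_ih^{\nu-i}\|\psi^0_{i,v_j}\|$. By (13) and $V_{\rho+1}=\{0\}$, the expression $\max_{i\ge\nu-\rho}\|\psi^0_{i,v}\|$ is a norm of $v$. Hence $m_j\ge ch^\rho$ for some $c>0$. Along a further subsequence,
$$
\sigma_j\to\sigma,\qquad h^{\nu-i}\psi^0_{i,v_j}/m_j\to\gamma_i\in\mathcal F,
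$$
and not all $\gamma_i$ are zero. By Lemma 2, there is $t^*\in(0,1)$ such that the matrices $\Gamma_i=\nabla\gamma_i(y^{\sigma,\bar u}(t^*))$ are not all zero.

Apply Lemma 1 to the stacked maps $h^{\nu-i}\psi^0_{i,v_j}/m_j$. Substitute $t=t_j+h\tau$ in (17) and multiply by $\pm h^{\nu-r-1}/m_j$. The left side becomes
$$
\pm h^\nu d(h^{-1}\partial_\tau)\Big[\frac{\Delta_j(t_j+h\tau)}{m_jh^{r+1}}\Big].
$$
This operator has bounded coefficients, and the bracket tends uniformly to zero because $m_jh^{r+1}\ge ch^\kappa$. So the left side tends to zero as a distribution on $(0,1)$. By (14), the right side tends to $\sum_i\Gamma_i\chi^{(i)}$, which is nonzero by Lemma 1 *i*). This contradiction proves (9). ∎

### B. Stability analysis

The observer (5) can also be used in the setting of [1], where the input is given. We recall that setting. By filtering a regression of the form (6), [1] obtains a scalar equation
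$$
\tilde z=\varphi^\top\mathcal D\theta+\tilde w,\qquad \mathcal D=[\,I_q,\ -I_q\,]^\top,
$$
where $\tilde z,\varphi$ are measurable and $\varphi,\tilde w$ are bounded. An orthogonal matrix $[\mathcal L_1,\mathcal L_2]$ and an annihilator $\mathcal H$ with $\mathcal H^\top\mathcal D=0$ are known.

Let $\Phi_T(t)$, $Y_T(t)$ and $\mathcal W_T(t)$ be the averages of $\varphi\varphi^\top$, $\varphi\tilde z$ and $\varphi\tilde w$ over $[t-T,t]$. Since [1] lets $T\to\infty$, we state its conditions with constants that do not depend on $T$.

**C1)** $0<\underline\alpha I\le\Phi_T(t)\le\overline\alpha I$ for $t\ge T\ge T_f$.

**C2)** $\lim_{T\to\infty}\limsup_{t\to\infty}\|\mathcal L_2^\top\mathcal W_T(t)\|=0$.

**C3)** $|\det(\mathcal H^\top\mathrm{adj}(\Phi_T(t))\mathcal L_1)|\ge\underline\beta>0$ for $t\ge T\ge T_f$.

In this setting we average over the whole past and, with $\dagger$ denoting the pseudoinverse, set
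$$
\hat\theta(t)=\big(\mathcal L_2^\top\Phi_t(t)\mathcal D\big)^\dagger\mathcal L_2^\top Y_t(t). \tag{18}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $G(y,u)$ be bounded along the trajectory. Then there is $c>0$ such that, for any estimate $\hat\theta(t)$, the observer (4), (5) satisfies*
$$
\|\tilde x(t)\|+\|\tilde\delta(t)\|\le c\Big(\|\tilde\theta(t)\|+\frac1{1+t}\Big). \tag{19}
$$
*The goal (3) is achieved in each of the following cases:*

*(a) **C1**–**C3** hold and the law (18) is used;*

*(b) Assumption 3 and **S1**–**S3** hold and (7), (8) are used.*

*Every perturbation of type **P1** meets **S3**. For such a perturbation, all three errors in case (b) are $O(t^{-\alpha})$ for every $\alpha<1/(6\max\{n,n_\omega\})$.*

*Proof.* By (2), the matrix $P\Pi=P-PD(D^\top PD)^{-1}D^\top P$ is symmetric. So along a solution of $\dot\eta=\Pi A_L\eta$ in the range of $\Pi$,
$$
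\tfrac{d}{dt}\eta^\top P\eta=2\eta^\top PA_L\eta=-\eta^\top Q\eta.
$$
Thus $\Pi A_L$ is exponentially stable on that range, which contains the columns of $\Xi$.

The signals $e$, $\Omega$ and $Z=[\,w+C\Omega\theta,\ -C\Omega\,]$ are bounded together with their derivatives. Hence $\Lambda$ is bounded. By (4), $\dot\Upsilon=(1+t)(\dot Z-\Upsilon)$, so $\Upsilon$ is bounded too.

Let $\bar\theta=[1,\theta^\top]^\top$, so that $Z\bar\theta=w$. We have $e=\Pi e+DM_0w$ and $\frac d{dt}\Pi e=\Pi A_Le$. Hence $\Lambda\bar\theta-e=\Xi\bar\theta-\Pi e$ solves $\dot\eta=\Pi A_L\eta$ and decays exponentially.

The signal $\dot w=CA_Le+CD\delta$ is Lipschitz. The difference $g=\Upsilon\bar\theta-\dot w$ obeys $\dot g=-(1+t)g-\ddot w$, so $g=O(1/(1+t))$. Since
$$
x=\xi+\Omega\theta+e,\qquad \delta=M_0(\dot w-CA_Le),
$$
the estimates (5) with $\hat\theta=\theta$ have errors $O(1/(1+t))$. They are affine in $\hat\theta$ with bounded coefficients, which proves (19).

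(a) The symmetric matrices $\Phi$ that satisfy the bounds in **C1** and **C3** form a compact set. On this set, $\mathcal L_2^\top\Phi\mathcal D$ is injective. Indeed, if $\mathcal L_2^\top\Phi\mathcal Dv=0$, then $\Phi\mathcal Dv=\mathcal L_1v'$ for some $v'$, and
$$
\mathcal H^\top\mathrm{adj}(\Phi)\mathcal L_1v'=\det(\Phi)\,\mathcal H^\top\mathcal Dv=0.
$$
This gives $v'=0$ and then $v=0$. By compactness, the pseudoinverse in (18) is a bounded left inverse for $t\ge T_f$, so $\|\tilde\theta(t)\|=O(\|\mathcal L_2^\top\mathcal W_t(t)\|)$.

For any fixed $T$, cut $[0,t]$ into intervals of length $T$ and one shorter interval. Since $\varphi\tilde w$ is bounded,
$$
\limsup_{t\to\infty}\|\mathcal L_2^\top\mathcal W_t(t)\|\le\limsup_{t\to\infty}\|\mathcal L_2^\top\mathcal W_T(t)\|.
$$
Letting $T\to\infty$ and using **C2** gives $\tilde\theta\to0$.

(b) The goal follows from (9) and (19). For **P1** we have $\varepsilon_j=O(2^{-j/\max\{n,n_\omega\}})$. The inequality $t<T_{j+1}$ implies $j\ge(1/6-o(1))\log_2t$, which gives the rate. ∎

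Case (a) strengthens [1, Theorem 2] from arbitrarily small errors to exact convergence. It needs neither the gain condition **C4** of [1] nor a bound on $\dot G$. Case (b) needs none of **C1**–**C4**.

### C. Sharpness of the convergence conditions

**Theorem 3.** *Let Assumptions 2, 3 and **S1** hold, and let $n_\delta=p$. In both cases below there is $v\ne0$ with the following property. For every $x_0$, every admissible input and every $\lambda\in\mathbb R$, the output of (1) with the parameter $\theta$ and $\delta=0$ coincides with its output for the parameter $\theta+\lambda v$ and some perturbation $\delta'$ that meets Assumption 1.*

*(a) If **S2** fails, then $\delta'$ is of type **P1** with a linear exosystem.*

*(b) If **S2** holds and $W(s,y,\vartheta)=O(s^{-r})$ for all $\vartheta$ near $\theta$, then $\delta'$ has $\kappa-1$ bounded derivatives and $E_j(\delta')=O(j^{-\kappa})$.*

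*Consequently, any deterministic observer has $\limsup_{t\to\infty}\|\tilde\theta\|\ge\|\lambda v\|/2$ for one of the two plants, even if it chooses the admissible input by causal feedback.*

For a single output, the requirement on $W$ in (b) only says that the relative degree does not change near $\theta$.

*Proof.* Consider the trajectory with $\delta=0$. For any $v$, define
$$
\dot\eta=\Pi A_L\bar e,\quad \eta(0)=0,\qquad \bar e=\eta+DM_0R_v,\qquad \bar\delta=M_0(\dot R_v-CA_L\bar e).
$$
These signals are bounded, and $\dot{\bar e}=A_L\bar e+D\bar\delta$. Since $n_\delta=p$, the identity $M_0CD=I$ implies $CDM_0=I$. Hence $C\Pi=0$ and $C\bar e=R_v$.

Put $x'=x+\lambda(\Omega v-\bar e)$ and $\delta'=-\lambda\bar\delta$. Then $x'(0)=x_0$, $Cx'=y$, and
$$
\dot x'=A_Lx'-Ly+\phi(y,u)+G(y,u)(\theta+\lambda v)+D\delta'.
$$
This is (1) with the parameter $\theta+\lambda v$. It remains to choose $v$.

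(a) Take $v\ne0$ with $S_v\equiv0$. By (12) and (13), $d(\partial)R_v$ is constant. So $R_v$, and with it $\bar\delta$, is a bounded quasi-polynomial. Such a signal is Lipschitz and is generated by a linear exosystem with bounded state.

(b) By the factorization (10) for $\vartheta$ near $\theta$, the matrix $NB$ and all matrices $NB_v$ are $O(s^{-r})$. So (11) gives $V_0=\mathbb R^q$. Together with the minimality of $\rho$, this shows that $V_\rho$ contains a vector $v\ne0$.

A stable filter of relative degree $i$ adds $i$ bounded derivatives to a signal. In the equation
$$
y=Ce^{A_Lt}x_0+N[F(y)]+NB[u],
$$
the last term has $r+1$ bounded derivatives. By induction, so does $y$.

Let $d_\nu$ be the leading coefficient of $d$, and put $d_*(s)=d_\nu(s+1)^\nu$. By (12) and (13), up to a constant and a decaying quasi-polynomial,
$$
R_v=\Big(1-\frac{d}{d_*}\Big)[R_v]+\sum_{i\le\nu-\rho}\frac{s^i}{d_*}\big[\psi_{i,v}(y)\big].
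$$
The sum has $r+1+\rho=\kappa$ bounded derivatives, and the first filter is stable and strictly proper. By induction, $R_v$ has $\kappa$ bounded derivatives. Hence $\bar\delta$ has $\kappa-1\ge1$ bounded derivatives, and **P2** gives $E_j(\delta')=O(j^{-\kappa})$.

For the last claim, take the input that the scheme generates for the first plant. The second plant returns the same measurements, so it receives the same input and the same estimates. ∎

Thus, under Assumptions 2, 3 and **S1** with $n_\delta=p$, the rank test **S2** decides whether $\theta$ can be recovered under all perturbations of type **P1**. Under the relative degree requirement of (b), the threshold in **S3** is exact.

## IV. Example

The conditions are verified analytically for the Duffing oscillator simulated in [1]:
$$
\dot x_1=x_2+\delta,\qquad \dot x_2=x_1-0.2x_2+\theta_1u-\theta_2y^3,\qquad y=x_1,
$$
where $\theta_1\ne0$ and $\theta_2>0$.

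Assumption 2 holds with $P=I$, $M=1$, $L=[-1,-2]^\top$ and $Q=\mathrm{diag}(2,\,0.4)$. To check Assumption 3, write the plant as
$$
\ddot y+0.2\dot y-y+\theta_2y^3=g,\qquad g=\theta_1u+\dot\delta+0.2\delta,
$$
where $g$ is bounded. The radially unbounded function $V=\frac12\dot y^2+\frac14\theta_2y^4-0.49y^2+0.1y\dot y$ satisfies
$$
\dot V=-0.1\dot y^2-0.1\theta_2y^4+0.1y^2+g(\dot y+0.1y).
$$
This is negative outside a ball, so the solutions are bounded.

The matrices in **S1** and **S2** are
$$
W=\frac{\theta_1}{s^2+0.2s-1+3\theta_2y^2},\qquad
S_v=\frac{v_1}{\theta_1}-\frac{3y^2v_2}{s^2+0.2s-1+3\theta_2y^2}.
$$
Both conditions hold, with $r=2$, $\rho=2$ and $\kappa=5$.

Therefore (3) is achieved from every initial state, for every bounded Lipschitz perturbation with $E_j(\delta)=o(j^{-5})$. This class contains the signal $0.5\sin2t$ used in [1], the nonsmooth signal $|\sin t|$, any coordinate of a Lorenz system, any bounded signal with five bounded derivatives, and all their linear combinations. The same observer and test signal serve for all of them. By Theorem 3(b), no deterministic scheme with admissible inputs can do this for all parameters and all perturbations with only four bounded derivatives.

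## V. Conclusion

An adaptive observer has been obtained that reconstructs the state, the parameters and the perturbation of (1) with vanishing errors. Under the conditions **C1**–**C3** of [1], taken uniformly in the window length, it applies to the whole class considered there. For square invertible analytic plants with a constant input matrix and bounded solutions, a fixed test signal replaces these conditions by a rank test and the bound $E_j(\delta)=o(j^{-\kappa})$. Under the premises of Theorem 3, the rank test is necessary and $o$ cannot be replaced by $O$.

As in [1], the output is measured without noise and the matching condition (2) is required. The law (8) stores past windows and solves a combinatorial problem, and no claim is made about its computational efficiency. Recursive implementations, measurement noise and the entropy threshold for non-square plants remain open.
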